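# A Direct Proof of Soundness and Completeness for Reactive Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

KELPS is a logical language of reactive rules over states and events. Broda, Sadri and Butler mapped its *n*-distant variant, in which nothing happens after a fixed time *n*, into Answer Set Programming (ASP), and proved the mapping sound and complete. This paper gives a shorter proof. As in their work, rule conditions are fluent literals, event atoms or auxiliary literals, and postconditions concern single events. The mapping is also theirs, with its informally described timing tests made explicit. One induction, an instance of Fages' argument for tight programs, shows that the rules of the mapped program can be read as equivalences. Read in this way, the program is the definition of a reactive model. Soundness and completeness follow together, and the correspondence is one-to-one. No splitting theorem, stratification theorem or auxiliary program is needed.

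## 1 Introduction

A reactive agent acts in response to what has already happened. The language KELPS (Kowalski and Sadri 2016) gives this idea a model-theoretic form. A *reactive model* is a sequence of states and events that makes a set of rules true, and in which a rule and the earlier history justify every action.

ASP describes a problem by a logic program whose answer sets are the solutions (Gelfond and Lifschitz 1988). Broda, Sadri and Butler (2021), cited below as BSB, connected the two formalisms. They map an *n*-distant KELPS framework to a *Reactive ASP* program. Their main result (Theorems 4.1 and 4.2) is that every answer set yields a reactive model and that every reactive model is obtained in this way.

BSB prove the two directions separately. For completeness they build two auxiliary programs and obtain an answer set of the first from local stratification. They transfer it to the second by applying the Splitting Set Theorem (Lifschitz and Turner 1994) repeatedly to two reducts in parallel.

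This paper treats the same frameworks and the same mapping, whose timing tests are written out in Section 3. It contributes the following.

- Both directions are derived from a single equivalence, using only the definition of an answer set.
- The agreement between the ASP and KELPS notions of a supported action, which BSB argue informally, is checked within that equivalence.
- Each reactive model is shown to come from exactly one answer set.

The general method is well known. Reading rules as equivalences goes back to Clark (1978), and Fages (1994) showed that this reading captures the answer sets when positive dependencies are well-founded. What is offered here is its application to Reactive ASP. The case of Fages' theorem that we need is proved in full.

Section 2 recalls KELPS and ASP, and Section 3 sets out the mapping. The whole proof is in Section 4. Section 5 explains two points of interpretation and discusses related work, and Section 6 concludes.

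## 2 Background

### 2.1 KELPS

We use the fragment of KELPS treated in Section 2.1 of BSB.

#### 2.1.1 The KELPS Vocabulary

The language is sorted, with non-empty sorts, and time ranges over 0, 1, 2, …. A *fluent* atom is written p(t) and an *event* atom e(t). Here t is the *timestamp*, and any other arguments are absorbed into p or e. The events that the agent can perform are *actions*.

*Auxiliary* atoms have no timestamp, and a fixed set Aux of ground atoms determines their truth. They include *temporal constraints* such as T₁ < T₂. A *condition* is a fluent literal, an event atom or an auxiliary literal.

#### 2.1.2 The KELPS Framework

A framework consists of Aux, a set R of reactive rules, and a causal theory C_post ∪ C_pre. It comes with an initial state S_init and a set ext\* of external events, whose timestamps are at least 1.

A reactive rule has the form

> A → D₁ ∨ … ∨ Dₖ,

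where the antecedent A and the disjuncts Dⱼ are conjunctions of conditions. The variables of A are universally quantified, and the others are existentially quantified in the consequent. We write X for the tuple of variables that A shares with the consequent. Timestamps in these rules are variables or constants, so a(T+1) abbreviates a(T′) ∧ T′ = T+1. No timestamp of the consequent may precede one of the antecedent.

C_post is a set of facts initiates(e,p) and terminates(e,p). Each member of C_pre has the form false ← B, where B is a conjunction of conditions with at least one event atom. The events in B have a common timestamp Ts, and its fluents have timestamp Ts−1.

#### 2.1.3 KELPS Reactivity

An *interpretation* I is given by sets S₀, S₁, … of unstamped fluents and sets ev₁, ev₂, … of unstamped events. It makes p(t) true when p ∈ Sₜ, makes e(t) true when e ∈ evₜ, and evaluates auxiliary atoms in Aux. Its set of true event atoms is ev\*.

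For ground conjunctions B and B′, the *sequencing* B < B′ means that all their temporal constraints hold and that every timestamp in B is smaller than every timestamp in B′. A *split* of a disjunct is a way of writing it, up to the order of its conjuncts, as *earlier* ∧ *act* ∧ *rest*, where *act* is an action atom.

**Definition 2.1.** A ground action a(t) is *supported* in I if there are a rule with antecedent A, a split of one of its disjuncts, and a ground substitution θ such that

- *act* θ = a(t),
- (A ∧ *earlier*)θ is true in I, and
- (A ∧ *earlier*)θ < (*act* ∧ *rest*)θ.

**Definition 2.2.** I is a *reactive model* if the following hold.

- **(K1)** S₀ = S_init and, for every t ≥ 1,
  Sₜ = (Sₜ₋₁ ∖ {p : some e ∈ evₜ terminates p}) ∪ {p : some e ∈ evₜ initiates p}.
- **(K2)** ext\* ⊆ ev\*, and every member of ev\* ∖ ext\* is an action supported in I.
- **(K3)** C_pre is true in I.
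- **(K4)** R is true in I.

These two definitions collect Definitions 2.1–2.3 of BSB. Their notion of support also asks that a(t) be true in I, which is automatic in (K2).

### 2.2 Answer Set Programming

We need normal rules `h :- body` (including facts), choice rules `0{h}1 :- body`, and constraints `:- body`. A body consists of atoms, which form its *positive body*, and negative literals `not b`. A program stands for the set of its well-sorted ground instances, which need not be finite. A set M of ground atoms *violates* a constraint if the body of the constraint is true in M.

The *reduct* of a program with respect to M is formed as follows.

1. Delete every rule or constraint that contains `not b` for some b ∈ M.
2. Delete every choice rule whose head atom is not in M.
3. Erase the remaining negative literals, and turn the remaining choice rules into normal rules.

M is an *answer set* if it is a minimal model of this reduct. This is the definition of Law et al. (2015) used by BSB, specialised to choice rules with one head atom and bounds 0 and 1.

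## 3 Mapping KELPS to ASP

The definition and the mapping in this section are due to BSB (Definition 3.1 and Table 2).

**Definition 3.1.** A framework is *n-distant*, for n ≥ 0, if the following hold.

- Each timestamp variable T of a reactive rule is accompanied by T ≤ n. This constraint is in the antecedent if T is universal, and in each disjunct containing T if T is existential.
- Each constant timestamp of a reactive rule is at most n.
- No external event occurs after n.

We use the first two clauses in the following form.

> **(N)** Take a ground instance of an antecedent A, or of A ∧ D where D is a disjunct of the same rule. If its temporal constraints hold, then all timestamp variables and constant timestamps in it have values at most n.

Fix an n-distant framework P. Its mapping PA consists of the facts and rules below.

### 3.1 Basics of the Mapping

Inside a program, a conjunction of conditions stands for its *reified* form. A fluent p(t) becomes `holds(p,t)`, an event e(t) becomes `happens(e,t)`, and ¬ becomes `not`.

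The *static facts* are `time(0..n)`, Aux and C_post. We also count among them the true instances of all arithmetic and timing tests used below. No other rule has a static predicate in its head.

The initial state, the external events and the causal theory give:

```
(1) holds(p,0).    for p in S_init
    happens(e,t).  for e(t) in ext*
(2) broken(F,Ts) :- terminates(E,F), happens(E,Ts), time(Ts).
(3) holds(F,Ts)  :- initiates(E,F), happens(E,Ts), time(Ts).
(4) holds(F,Ts)  :- holds(F,Ts-1), not broken(F,Ts), time(Ts-1), time(Ts).
(5) :- B, time(Ts-1), time(Ts).    for (false <- B) in C_pre
```

### 3.2 Mapping the Reactive Rules

Let `latest(…)` denote the greatest timestamp in its arguments, or 0 if there is none. A reactive rule with identifier r contributes (6), and one copy of (7) for each disjunct D. Lines (8) and (9) serve all the rules.

```
(6) ant(r,X,Ts)      :- A, Ts = latest(A), time(Ts).
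(7) cons(r,X,Ts,Ts1) :- ant(r,X,Ts), D, Ts1 = latest(X,D), time(Ts1).
(8) consTrue(ID,Args,Ts) :- cons(ID,Args,Ts,Ts1), time(Ts1).
(9) :- ant(ID,Args,Ts), not consTrue(ID,Args,Ts), time(Ts).
```

### 3.3 Mapping Supportedness

Each split *earlier* ∧ a(Ts) ∧ *rest* of a disjunct of r contributes (10). A single choice rule generates the actions.

```
(10) supported(a,Ts) :- ant(r,X,Ts1), earlier, Ts2 = latest(Ts1,earlier),
                        Ts1 <= Ts2, Ts2 < Ts, sat_rest_time,
                        time(Ts), time(Ts2), time(rest).
(11) 0{happens(Act,Ts)}1 :- supported(Act,Ts), time(Ts), Ts > 0.
```

Here `time(rest)` applies `time` to each timestamp of *rest*. BSB describe the test `sat_rest_time` in words, as the part of the rule that leaves time for *rest*. Written out to match their definition of support, it requires that

- the temporal constraints of the disjunct hold, and
- every timestamp of *rest* exceeds Ts2, unless A ∧ *earlier* has no timestamp at all.

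Section 5.1 comments on this test and on `latest`.

## 4 Formal Results

**Definition 4.1.** A *history* is an interpretation with evₜ = ∅ and Sₜ = Sₙ for all t > n. For a set M of ground atoms, M_KELPS is the history with

> Sₜ = {p : `holds(p,t)` ∈ M} for 0 ≤ t ≤ n,
>
> evₜ = {e : `happens(e,t)` ∈ M} for 1 ≤ t ≤ n.

**Theorem 4.1 (Soundness).** *Let P be an n-distant framework and PA its mapping as given in Section 3. If M is an answer set of PA, then M_KELPS is a reactive model of P.*

**Theorem 4.2 (Completeness).** *Let P and PA be as in Theorem 4.1. For every reactive model I of P, there is exactly one answer set M of PA with M_KELPS = I.*

The proof uses one more piece of notation.

**Definition 4.2.** A ground normal rule *fires* in M if its body is true in M. A ground choice rule *fires* in M if its body is true in M and its head atom belongs to M. The set of head atoms of the rules of PA that fire in M is H(M).

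Step 1 replaces the definition of an answer set by the equation M = H(M). Step 2 matches this equation and the constraints with (K1)–(K4). Step 3 reads off both theorems.

### Step 1: Answer sets are fixed points

**Lemma 1.** *M is an answer set of PA if and only if M = H(M) and M violates no constraint.*

*Proof.* Both sides fail if M violates a constraint, so assume that it violates none. The members of the reduct whose bodies lie in M then come precisely from the rules that fire in M. Hence a set N ⊆ M is a model of the reduct if and only if

> (†) N contains the head of every rule that fires in M and has its positive body in N.

Let M be an answer set. Then (†) for M gives H(M) ⊆ M. The set H(M) plainly satisfies (†), so minimality gives H(M) = M.

Conversely, let M = H(M). Then M satisfies (†), and its static atoms are exactly the static facts. By Definition 3.1 and the `time` atoms in the rule bodies, every other atom of M has its last argument in 0, …, n. Arrange the atoms of M in groups, in this order:

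1. the static facts;
2. for t = 0, …, n in turn, the `supported`, then the `happens`, then the `holds`, then the `ant` atoms with last argument t;
3. the `broken`, then the `cons`, then the `consTrue` atoms.

The positive body of a firing rule lies in groups strictly before that of its head. In (6) this holds because the timestamps of A are at most Ts. In (10) it holds because Ts1 and the timestamps of *earlier* are at most Ts2, and Ts2 < Ts. For the other rules it can be read from the rule itself.

Every atom of M is the head of a firing rule. By induction along the groups, any N ⊆ M that satisfies (†) therefore contains all of M. So M is minimal. ∎

### Step 2: Fixed points are reactive models

Given a history I, build a set M(I) as follows. Begin with the static facts, the atoms `holds(p,t)` for p ∈ Sₜ and t ≤ n, and the atoms `happens(e,t)` for e ∈ evₜ. Then take the five *derived* predicates in the order

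> `broken`, `ant`, `cons`, `consTrue`, `supported`,

and for each one add the heads of those of its rules that fire in the set built so far.

The bodies of the rules for a derived predicate mention only predicates already dealt with. Consequently:

> **(U)** M(I) is the unique set M that has these static, `holds` and `happens` atoms and agrees with H(M) on the derived predicates.

Clearly M(I)_KELPS = I.

**Lemma 2.** *For a history I, the set M(I) is an answer set of PA if and only if I is a reactive model of P.*

*Proof.* Write M = M(I). Auxiliary literals have the same truth value in I and in M, and so do conditions with timestamps at most n. By (N) we obtain:

> (∗) If the temporal constraints of a ground instance of A or of A ∧ D hold, then each of its conditions has the same truth value in I and in M, and `time` is true of each of its timestamps.

Note also that an instance of A and an instance of D that agree on X combine into one instance of A ∧ D, since A and D share no other variable. The derived atoms now have their intended meanings.

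- **(a)** `ant(r,x,s)` ∈ M if and only if some instance of the antecedent of r with X = x is true in I and has latest timestamp s.
- **(b)** `consTrue(r,x,s)` ∈ M if and only if `ant(r,x,s)` ∈ M and some instance of a disjunct of r with X = x is true in I.
- **(c)** For t ≥ 1, `supported(a,t)` ∈ M if and only if a(t) is supported in I.

Claim (a) is rule (6) read through (∗). Claim (b) is rules (7) and (8) read in the same way, after combining the instance of D with the instance of A supplied by (a).

For (c), use (a) to replace the `ant` atom in (10) by an instance of A that is true in I and has latest timestamp Ts1. Then Ts2 = latest(A ∧ *earlier*), and Ts1 ≤ Ts2 is automatic. The temporal constraints of A hold, so the tests `Ts2 < Ts` and `sat_rest_time` together say exactly that

> (A ∧ *earlier*) < (a(t) ∧ *rest*).

(If A ∧ *earlier* has no timestamp, the first test is 0 < t, which is true.) Given this sequencing, (∗) shows that the `time` atoms in (10) are true, and that *earlier* is true in M just when it is true in I. What remains of the body of (10) is Definition 2.1. This proves (c).

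By construction, M agrees with H(M) on the static and derived predicates. So by Lemma 1, M is an answer set if and only if it agrees with H(M) on `holds` and on `happens`, and violates neither (5) nor (9). We match these four requirements with (K1)–(K4).

*Agreement on* `holds` *is (K1).* Neither (3) nor (4) fires at time 0, so the fluents of H(M) at time 0 form S_init. For 1 ≤ t ≤ n, rules (2)–(4) put `holds(p,t)` in H(M) just when p belongs to the right-hand side of the equation in (K1). For t > n, neither M nor H(M) has a `holds` atom, and that equation is true in every history.

*Agreement on* `happens` *is (K2).* By (1), (11) and (c), the events recorded in H(M) form the set

> ext\* ∪ {a(t) ∈ ev\* : a(t) is an action supported in I}.

This set equals ev\* just when (K2) holds.

*Satisfaction of (5) is (K3).* An instance of B that is true in I or in M contains a true event atom, so 1 ≤ Ts ≤ n. For such Ts, both `time` atoms in (5) are true, and B has the same truth value in I and in M.

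*Satisfaction of (9) is (K4).* By (a) and (b), M violates (9) just when some antecedent is true in I with X = x while no disjunct of its rule is true in I with X = x. That is what it means for R to be false in I. ∎

### Step 3: The two theorems

*Proof of Theorem 4.1.* Let M be an answer set, and put I = M_KELPS. Lemma 1 gives M = H(M). So the static atoms of M are the static facts, its `holds` atoms have timestamps in 0, …, n, and its `happens` atoms have timestamps in 1, …, n. By (U), M = M(I). By Lemma 2, I is a reactive model. ∎

*Proof of Theorem 4.2.* Let I be a reactive model. Each of its events is external or supported, so by Definition 3.1 and (N) none occurs after n. Then (K1) gives Sₜ = Sₙ for t > n, and I is a history. By Lemma 2, M(I) is an answer set, and M(I)_KELPS = I. The preceding proof shows that any answer set M with M_KELPS = I equals M(I). ∎

## 5 Discussion and Related Work

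### 5.1 Two Points of Interpretation

BSB present their mapping as a schema, and two of its details had to be fixed in Section 3.

**The maxima.** BSB take maxima over "time variables", and explain the result as the time at which a conjunction becomes true. We follow that explanation and take maxima over timestamps. The two agree in their examples.

Including other time variables would make the theorem false. Consider e(T) ∧ U = T+1 → a(U), with the bounds for n = 2 and with ext\* = {e(1)}. The events e(1) and a(2) form a reactive model. A maximum that included U would stamp the `ant` atom with time 2, and (10) could not then support a(2).

**The timing of *rest*.** Definition 2.1, like BSB's Definition 2.3, allows a timestamp of *rest* to precede that of *act*. Their worked examples and Step 3 of their completeness proof assume that this does not occur.

Our proof covers the stricter reading as well. Add the requirement "no timestamp of *rest* precedes that of *act*" both to Definition 2.1 and to `sat_rest_time`. The same test then appears on both sides of (c), and nothing else changes.

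The definition and the program must use the same reading. Consider e(T) → a(T₁) ∧ b(T₂) ∧ T < T₁ < T₂, with the bounds for n = 4 and with ext\* = {e(1)}. Under Definition 2.1, the events e(1), a(3), b(3), b(4) form a reactive model, because b(3) is supported with a(2) placed in *rest*. The stricter program has no corresponding answer set.

### 5.2 Comparison with Earlier Work

The closest work is BSB's own proof, and we know of no other proof of their theorem. The order of the groups in Lemma 1 is close to their stratification (their Table 3), and (K1)–(K4) are the four properties checked in their soundness proof.

The saving comes from treating those four checks as equivalences. In BSB's completeness proof, the actions of a given model are inserted into the program as facts. One induction shows that the resulting answer set has the right states. A second induction, over successive splittings and partial evaluations of two reducts, restores the choice rule. Here the candidate answer set M(I) is written down directly and the program is never altered. Both inductions, the lemma on iterated splitting, the Splitting Set Theorem and the theorem on locally stratified programs are replaced by Lemma 1.

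The equation M = H(M) describes the supported models of Apt et al. (1988), the semantic counterpart of Clark's (1978) completion. Lemma 1 is an instance of the theorem of Fages (1994), in the form that Erdem and Lifschitz (2003) extended to cover choice rules, and its proof is the standard one. Babovich et al. (2000) used a time-indexed ordering of the same kind for a blocks-world program. More recent general treatments of completion for programs that evolve in time are those of Fandinno et al. (2022) and Cabalar et al. (2023). None of these results is assumed in Section 4.

## 6 Conclusion

For an n-distant framework, the answer sets of the program in Section 3 correspond one-to-one to the reactive models. KELPS requires the justification of an action to lie strictly in its past, so the program permits no circular derivation. Its rules can therefore be read as equivalences, and together with its constraints they restate the four conditions that define a reactive model. BSB's extensions with weak constraints and their incremental mapping lie outside their two theorems and are not treated here.
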